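# Committing Bandits with Many Arms: The Value of an Adaptive Deadline under the Uniform Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the committing bandit problem of Bui, Johari and Mannor with $K$ Bernoulli arms whose means are independent and uniform on $[0,1]$. Rewards are multiplied by a fixed $\gamma<1$ until commitment, and $K$ may grow with the horizon $T$ or be infinite. For an adaptively chosen deadline, we find the optimal total Bayes regret as $T\to\infty$, including its leading constant, for every growth rate of $K$. It has three phases, of orders $(KT)^{1/3}$, $K\ln T$ and $\sqrt{T\ln T}$. Fixing the deadline in advance multiplies this regret by a factor that is not monotone in $K$. The factor has order $T^{1/6}$ for fixed $K$. It tends to one if and only if $\sqrt T/\ln T\ll K\ll\sqrt{T/\ln T}$. It then rises above $1.6$, and it tends to $\sqrt2$ for infinitely many arms.

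## 1 Introduction

A firm that tests candidate designs before a release has two jobs. It must search a long list for promising candidates, and it must separate the best of them from its closest rival. The firm may fix the release date beforehand or let the data determine it. We ask how much the second option is worth, and how the answer depends on the number of candidates.

Bui, Johari and Mannor [1] introduced committing bandits to model costly experimentation followed by an irrevocable choice. On a fixed instance they obtain total regret of order $\ln T$. They conclude that an adaptive deadline does not improve expected regret when distributional information is available, and they leave models with many or infinitely many arms open. Later work sharpened the fixed-instance picture. With two Gaussian arms and a known gap, sequential stopping gains a factor of four [2]. The optimal coefficient of $\ln T$ for an adaptive deadline and unknown means is determined in [3]. Minimax rates for a given deadline, with rewards that shift at commitment, appear in [4].

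Here the distributional information is a prior. Bayesian selection with a sampling cost has been approached through dynamic programming and its approximations [5, 6]. Its one-parameter version, deciding the sign of a mean, has a classical cube-root scaling [7, 8], and diffusion limits for two treatments are developed in [9]. For fixed $K$, near ties govern both the Bayes simple regret after $N$ pulls, which has order $1/N$ [10], and the Bayesian sample complexity [11]. With infinitely many uniform arms and no experimentation cost, the optimal regret is asymptotic to $\sqrt{2T}$ [12, 13]. Simple regret with infinitely many arms is studied in [14]. To our knowledge, the optimal Bayes regret with an adaptive deadline was not known when $K$ grows with $T$.

We first treat the non-adaptive deadline, which serves as a benchmark (Section 3). Our main result is a lower bound for the adaptive deadline under the uniform prior, together with algorithms that match its leading constant for every $K$ (Section 4). Comparing the two shows exactly when adaptivity is asymptotically worthless in this model (Section 5).

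## 2 The Bayesian committing bandit problem

There are $K\in\{2,3,\dots,\infty\}$ Bernoulli arms with independent uniform means $\theta_i$. We call $u_i=1-\theta_i$ the failure *rate* of arm $i$, and write $u_{(1)}<u_{(2)}<\cdots$ for the ordered rates, with $u_{(1)}=0$ if $K=\infty$. Let $\theta^*=1-u_{(1)}$ and $\Delta_i=\theta^*-\theta_i$.

A policy adaptively pulls arms $I_1,\dots,I_N$, where $N<T$, and then commits to an arm $J$. Fix $\gamma\in[0,1)$ and put $c=1-\gamma$. The *cost* of the policy is

$$\mathcal C=c\,\theta^*N+\gamma\sum_{t\le N}\Delta_{I_t}+(T-N)\Delta_J .$$

Thus $\mathbb E\mathcal C$ is $T$ times the regret of [1], averaged over the prior.

### 2.1 Regimes and scales

In **Regime 1**, $N$ is chosen before the first pull. In **Regime 2**, $N$ is a stopping time. Let $V_1\ge V_2$ be the infima of $\mathbb E\mathcal C$ in the two regimes.

All limits are as $T\to\infty$ with $K=K(T)$ arbitrary, and constants may depend on $\gamma$. Define

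$$a=\frac c2\ln T,\qquad \sigma=\sqrt{a/T},\qquad x=K\sigma,\qquad R=T/K^2,\qquad r=R^{1/3}.$$

Note that $Kr=(KT)^{1/3}$ and $KR^{1/2}=\sqrt T$. Every sequence has a subsequence along which $x\to x_0\in[0,\infty]$, so we state results for such sequences. We use the functions

$$f_1(x)=\begin{cases}x,&x\le1,\\ 2-1/x,&x\ge1,\end{cases}\qquad f_2(x)=\sqrt2-\frac{1-e^{-\sqrt2x}}{x},$$

with $f_1(\infty)=2$ and $f_2(\infty)=\sqrt2$.

### 2.2 Known results

**Result 1** (Square-root concentration [15]). *If $\hat u$ is the mean of $n$ independent Bernoulli$(u)$ variables, then $\mathbb P(|\sqrt{\hat u}-\sqrt u|\ge y)\le2e^{-ny^2}$.*

**Result 2** (Change of measure [16, Chapters 14–15]). *Suppose two instances differ only on arms that are pulled at most $n$ times in total, with Kullback–Leibler divergence at most $\kappa$ per pull. Then the laws $P,P'$ of the run are within total variation $\sqrt{n\kappa/2}$, and $P(A)+P'(A^c)\ge e^{-n\kappa}/2$ for every event $A$. The divergence from Bernoulli$(p)$ to Bernoulli$(q)$ is at most $(p-q)^2/(q(1-q))$.*

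We also need the sign-testing problem of Chernoff [7] and Bather [8]. One observes a unit-variance Brownian motion $X$ with drift $\mu$, stops at a time $\tau$, and guesses the sign of $\mu$. Randomization is allowed. Put

$$\rho(\mu)=\mathbb E_\mu\tau+|\mu|\,\mathbb P_\mu(\text{wrong guess}),\qquad \chi_M=\inf_{\text{tests}}\int_{-M}^M\rho(\mu)\,d\mu,\qquad \chi=\lim_{M\to\infty}\chi_M .$$

Lemma 2 below checks that $0<\chi<\infty$. With $\mathrm B$ the Beta function, define

$$\Psi=\chi\binom K2\,\mathrm B\!\left(\tfrac53,K+\tfrac13\right)(16c^2T)^{1/3}.$$

Uniformly in finite $K$, we have $\Psi=\Theta((KT)^{1/3})$.

Theorems 1–4 are proved in the supplementary material that follows the references.

## 3 Regime 1: Deadline chosen in advance

**Theorem 1** (Lower bound).

1. *If $x\to0$, then $V_1\ge(1-o(1))aK+c_1\sqrt T$ for large $T$, where $c_1>0$ depends only on $\gamma$.*
2. *If $x\to x_0\in(0,\infty]$, then $V_1\ge(1-o(1))f_1(x_0)\sqrt{aT}$.*

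Our algorithms begin by reducing the field to two arms. The procedure combines success runs [12, 13] with successive elimination [17].

---

**Algorithm 1** Shortlist

Set $s=\lfloor K/R^2\rfloor$, $\ell=30\ln R$ and $\bar n=KR^{7/15}$.

1. Pull each arm until it fails or has $s$ successes. Arms with $s$ successes *survive*. If none survives, or this step would exceed $K\ln K+K$ pulls, return any one arm.
2. For each *look* $n=(s+1)2^j\le\bar n$, $j=0,1,\dots$, bring every remaining arm to $n$ pulls within this step. Let $\hat u_i$ be the empirical rates. Remove arm $i$ if $\sqrt{\hat u_i}>\min_k\sqrt{\hat u_k}+3\sqrt{\ell/n}$. Stop early if $n\ge K$ and at most two arms remain, or if this step would exceed $KR^{0.49}$ pulls.
3. Return two remaining arms, or one if only one remains.

---

The procedure **Select**$(k)$ runs Shortlist on $k$ arms, with $k$ in place of $K$ throughout. It pulls each returned arm $\lceil\sqrt T\rceil$ more times and chooses the one with fewer failures in these pulls.

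**Theorem 2** (Upper bound). *Let $k=\min\{K,\lfloor1/\sigma\rfloor\}$. Run Select$(k)$, pull the chosen arm until time $N=\lceil k\ln k\rceil+3\lceil\sqrt T\rceil$, and commit to it. Then*

$$\mathbb E\mathcal C\le ak+\frac T{k+1}-\frac T{K+1}+O(\sqrt T).$$

*This is $aK+O(\sqrt T)$ if $x\to0$, and $(1+o(1))f_1(x_0)\sqrt{aT}$ if $x\to x_0\in(0,\infty]$.*

## 4 Regime 2: Deadline chosen adaptively

**Theorem 3** (Lower bound).

1. *If $x\to0$, then $V_2\ge(1-o(1))(aK+\Psi)$.*
2. *If $x\to x_0\in(0,\infty]$, then $V_2\ge(1-o(1))f_2(x_0)\sqrt{aT}$.*

The two terms in part 1 correspond to the two jobs in the introduction. Screening effectively costs $a$ per arm, however the pulls are interleaved. Resolving near ties between the two best arms costs $\Psi$.

To attain the second term, we convert pulls into Brownian time. For $u\in(0,1)$, let

$$v=u(1-u),\qquad h=\left(\frac{c}{2Tu^2(1-u)}\right)^{1/3}.$$

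Direct substitution gives

$$\frac{c(1-u)}{h^2v}=2Thv,\qquad \Psi=\chi\binom K2\int_0^14Th^2v^2(1-u)^{K-2}\,du. \tag{1}$$

Let $D_\epsilon=[\epsilon/K,\ \min\{1/(\epsilon K),1-\epsilon\}]$. Let $\mathcal T_M$ be the nearly optimal sign test with finitely many looks given by Lemma 2.

---

**Algorithm 2** Duel$(t_0,\epsilon,M)$

Given one arm, commit to it. Given two, label them 1 and 2 at random and set $n_*=Kr^2$.

1. For each $t\in\{t_0,t_0/2,t_0/4,\dots\}$ with $tn_*\ge1$, in increasing order, bring both arms to $\lceil tn_*\rceil$ pulls within this step. If $\sqrt{n_*}\,|\sqrt{\hat u_1}-\sqrt{\hat u_2}|\ge t^{-2/3}$, commit to the arm with the smaller empirical rate.
2. If $\hat u_1\notin D_\epsilon$, commit to arm 1. Otherwise evaluate $h$ and $v$ at $\hat u_1$ and run $\mathcal T_M$ on fresh pulls. For $X_t$, use $h$ times the failures of arm 1 minus $h$ times those of arm 2, after $\lceil t/(2h^2v)\rceil$ pulls of each. Commit to arm 2 if the guess is positive, and to arm 1 otherwise.

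---

With more arms it pays to stop searching early. The next algorithm uses a reservation value, as in the theory of search [18].

---

**Algorithm 3** Search$(x',q)$

1. Form $q$ disjoint batches of $k=\lfloor\min\{K,x'/\sigma\}/q\rfloor$ arms.
2. For each batch in turn, run Select$(k)$ and estimate the winner's rate from $\lceil\sqrt T\rceil$ fresh pulls. Stop when an estimate is at most $\sqrt2\sigma$, or when the batches run out.
3. Commit to the winner with the smallest estimate.

---

**Theorem 4** (Upper bound). *For every $\eta>0$, the parameters can be chosen so that the following hold for large $T$.*

1. *If $x\to0$, Shortlist followed by Duel has $\mathbb E\mathcal C\le(1+\eta)(aK+\Psi)$.*
2. *If $x\to x_0\in(0,\infty]$, Search has $\mathbb E\mathcal C\le(1+\eta)f_2(x_0)\sqrt{aT}$.*

Hence both bounds in Theorem 3 are asymptotic equalities.

## 5 The benefit of adaptivity

Theorems 1–4 give the following table. Entries without $\Theta$ are exact to first order.

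| Number of arms | $V_2$ | $V_1$ | $V_1/V_2$ |
|---|---|---|---|
| $K\ll\sqrt T/\ln^{3/2}T$ | $\Psi$ | $\Theta(\sqrt T)$ | $\Theta((T/K^2)^{1/6})$ |
| $\sqrt T/\ln^{3/2}T\ll K\ll\sqrt T/\ln T$ | $aK$ | $\Theta(\sqrt T)$ | $\Theta(\sqrt T/(K\ln T))$ |
| $\sqrt T/\ln T\ll K\ll\sqrt{T/\ln T}$ | $aK$ | $aK$ | $1$ |
| $x\to x_0\in(0,\infty)$ | $f_2(x_0)\sqrt{aT}$ | $f_1(x_0)\sqrt{aT}$ | $f_1(x_0)/f_2(x_0)$ |
| $\sqrt{T/\ln T}\ll K\le\infty$ | $\sqrt{cT\ln T}$ | $\sqrt{2cT\ln T}$ | $\sqrt2$ |

At $x_0=3/2$ the ratio is about $1.611$.

**Corollary.** *$V_1/V_2\to1$ if and only if $\sqrt T/\ln T\ll K\ll\sqrt{T/\ln T}$.*

*Proof.* Sufficiency is the third row. If the condition fails, then along a subsequence either $aK=O(\sqrt T)$ or $x\to x_0>0$.

In the first case $V_2=aK+o(\sqrt T)$, while $V_1\ge aK+(c_1-o(1))\sqrt T$. In the second case it suffices to check $f_1>f_2$. For $x\le1$ this follows from $1-e^{-y}>y-y^2/2$. For $x\ge1$ the difference is $2-\sqrt2-e^{-\sqrt2x}/x>0$. ∎

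Adaptivity helps for different reasons on the two sides of this window. With few arms, it pays for a long experiment only when there is a near tie. With many arms, it ends the search after a lucky find. Inside the window, both regimes screen nearly every arm, and this predictable expense dominates.

## 6 Extensions and future directions

We have not identified the leading constant of $V_1$ when $K=O(\sqrt T/\ln T)$, and $\chi$ is given by a stopping problem rather than in closed form. The phases are separated by powers of $\ln T$, so finite-horizon estimates would be useful. It would also be interesting to determine which other priors have a window in which adaptivity gives no first-order gain.

# Supplementary material

## A Proof of Theorem 2

A pull of arm $i$ costs $\theta^*-\gamma\theta_i\le\min\{1,c+u_i\}$. So, in expectation, experimentation costs at most $c$ per pull plus one per failure.

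**Lemma 1.** *Suppose $x$ is bounded, and let $S$ be the output of Shortlist. For large $T$:*

*(a) Shortlist makes at most $K\ln K+\sqrt T$ pulls. In expectation it makes at most $K\ln K+o(Kr)$ pulls and sees $o(Kr)$ failures.*

*(b) There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)=o(1/r)$ and $\mathbb E[T\max_{i\in S}\Delta_i;\mathcal G^c]=o(Kr)$. On $\mathcal G$, the set $S$ contains the best arm. It also contains the second best, unless $\sqrt{u_{(2)}}-\sqrt{u_{(1)}}>\bar n^{-1/2}$.*

*Proof.* Since $x$ is bounded, $R=\Omega(\ln T)$.

*Step 1 of Shortlist.* An arm begins with $n$ successes with probability $1/(n+1)$. Its number of pulls in step 1 is therefore at most $s$, with mean at most $\ln K$ and second moment at most $2s$. By Bernstein's inequality, the cap is exceeded with probability at most $e^{-R^2/5}$.

The number of survivors is binomial with mean $K/(s+1)\le R^2$. Either $s=0$ and all arms survive, or this mean is at least $R^2/2$. Hence, outside an event of probability $o(1/T)$, step 1 finishes with between $1$ and $3K/(s+1)$ survivors. We ignore that event. Step 1 sees at most $K$ failures.

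*A regular event.* There are at most $\ell$ looks. Let $u^\circ$ be the smallest surviving rate, and let $y_n=2\ell/K+50\ell/n$. Let $\mathcal E$ be the event that:

- $u^\circ\le\ell/K$;
- $|\sqrt{\hat u_i}-\sqrt{u_i}|\le\sqrt{\ell/n}$ for every survivor $i$ and look $n$;
- at most $3Ky_n$ arms have rate at most $y_n$, for every look $n$.

The first condition is automatic if $\ell\ge K$. Otherwise each arm survives with rate at most $\ell/K$ with probability at least $\ell/(2K)$, so the condition fails with probability at most $e^{-\ell/2}$. Result 1 and the Chernoff bound handle the other two. Thus $\mathbb P(\mathcal E^c)=O(R^{-8})$.

On $\mathcal E$, an arm removed at look $n$ has $\sqrt{u_i}>\sqrt{u^\circ}+\sqrt{\ell/n}$, so the best survivor stays. An arm kept has $\sqrt{u_i}\le\sqrt{u^\circ}+5\sqrt{\ell/n}$, and hence $u_i\le y_n$. The first look takes at most $3K$ pulls, and the look after $n$ takes at most $3Kny_n=O(\ell(n+K))$. The cap in step 2 is therefore not reached.

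Let $\mathcal E'\subseteq\mathcal E$ require also that the two best arms survive. Then

$$\mathbb P(\mathcal E\setminus\mathcal E')\le s\,\mathbb E[u_{(1)}+u_{(2)}]\le3R^{-2}.$$

On $\mathcal E'$, every arm kept at a look $n\ge K$ has $\Delta_i\le35\ell/\sqrt{Kn}$. For $K\ge3$, the spacing $u_{(3)}-u_{(1)}$ has the law of $u_{(2)}$, so it is below $y$ with probability at most $K^2y^2$. Thus the probability that $\mathcal E'$ holds and three arms are kept is $O(\ell^2K/n)$. Summing over looks, and using the cap off $\mathcal E'$, step 2 makes $O(\ell^4K)=o(Kr)$ pulls in expectation. This proves (a).

*Part (b).* Let $\mathcal G\subseteq\mathcal E'$ require that at most two arms remain at the end. The claims about $S$ follow, and $\mathbb P(\mathcal G^c)=O(\ell^2R^{-7/15})=o(1/r)$. We split the expected loss into three parts.

- On $\mathcal E'\setminus\mathcal G$, it is $T\cdot O(\ell/\sqrt{K\bar n})\cdot O(\ell^2K/\bar n)=O(\ell^3KR^{3/10})$.
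- On $\mathcal E\setminus\mathcal E'$, returned rates are at most $52\ell/K$, so it is $O(\ell K/R)$.
- On $\mathcal E^c$, use $\mathbb E\sum_{\text{survivors}}u_i^2\le2K/(s+1)^3\le2R^6/K^2$. Cauchy–Schwarz gives $O(K)$.

Each part is $o(Kr)$. ∎

The pair $(u_{(1)},u_{(2)})$ has density $K(K-1)(1-u_{(2)})^{K-2}$. Put $w=Ku_{(1)}$ and $d_2=\sqrt{u_{(2)}}-\sqrt{u_{(1)}}$. Since $(1-u)^{K-2}\le e^{2-Ku}$, a change of variables shows that

$$(w,d_2)\text{ has density at most }C\sqrt K\,e^{-w/2}. \tag{2}$$

Consider Select$(K)$ with $x$ bounded, and let $n=\lceil\sqrt T\rceil$. On $\mathcal G$, the best arm faces at most one opponent, whose square-root gap is some $d\ge d_2$. By Result 1, the conditional expectation of $\Delta_J$ is at most

$$4d\,(2\sqrt{u_{(1)}}+d)\,e^{-nd^2/4}\le C\left(\sqrt{\frac w{Kn}}+\frac1n\right)e^{-nd_2^2/8}.$$

By (2) and $K\le n$, the mean of this bound is $O(1/n)$.

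Combine this with Lemma 1 and $c\ln k\le a$. Whenever $k\sigma$ is bounded, Select$(k)$ has

$$\text{expected experimentation cost}\le ak+O(\sqrt T),\qquad \mathbb E\Big[u_J-\min_{i\le k}u_i\Big]=O(T^{-1/2}). \tag{3}$$

The policy in Theorem 2 has $cN\le ak+O(\sqrt T)$ and sees $O(\sqrt T)$ failures in expectation before choosing $J$. So $\mathbb E\mathcal C\le ak+O(\sqrt T)+T\mathbb E\Delta_J$. The minimum of $k$ uniform variables has mean $1/(k+1)$, which completes the proof. ∎

## B Proof of Theorem 4

### B.1 The first step of Duel

Let $t_0\le1$. Suppose the best arm faces an opponent with square-root gap $d$, and put $\nu=\sqrt{n_*}\,d$. A wrong commitment costs at most

$$Td\,(2\sqrt{u_{(1)}}+d)=n_*\nu\,(2\sqrt w+\nu/r).$$

At look $t$, Result 1 shows that the estimate of $\nu$ errs by $y$ or more with probability at most $4e^{-ty^2/4}$. A wrong commitment at that look therefore has probability at most $4e^{-t^{-1/3}/4-t\nu^2/4}$. Continuing past it has probability at most

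$$p_t(\nu)=\mathbf 1\{\nu<2t^{-2/3}\}+4e^{-t\nu^2/16}.$$

So the expected cost of step 1, including wrong commitments, is at most

$$4+Cn_*\sum_t\Big[t\,p_t(\nu)+(1+\sqrt w)\,t^{-1}e^{-t^{-1/3}/4}e^{-t\nu^2/8}\Big]. \tag{4}$$

The sum is nonincreasing in $\nu$, and its integral over $\nu>0$ is $O((1+\sqrt w)t_0^{1/3})$.

### B.2 The sign test

**Lemma 2.** *We have $0<\chi<\infty$. For each $M\ge1$ there is a test $\mathcal T_M$ with $\int_{-M}^M\rho\le\chi+O(1/M)$ that looks at $X$ only at finitely many fixed times in $(0,M^2]$. At each look, its stopping and guessing regions are finite unions of intervals.*

*Proof.* The divergence between the stopped observations under $\mu$ and $-\mu$ is $2\mu^2\mathbb E_\mu\tau$. The Bretagnolle–Huber inequality [16] gives, for $\mu>0$,

$$\rho(\mu)+\rho(-\mu)\ge\mathbb E_\mu\tau+\tfrac\mu2e^{-2\mu^2\mathbb E_\mu\tau}.$$

This is bounded away from zero on $[1/2,1]$, so $\chi>0$.

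For finiteness, look at the dyadic times in $[1/M,1]$. Guess the sign of $X_t$ as soon as $|X_t/t|\ge t^{-2/3}$, and guess arbitrarily if this never happens. The estimate $X_t/t$ obeys the tail bound used in B.1, so the same calculation bounds $\int_{-M}^M\rho$ independently of $M$.

Finally, take a test within $1/M$ of $\chi_M$. Truncating it at time $M^2$ adds at most $M\int\mathbb P_\mu(\tau>M^2)\,d\mu=O(1/M)$. Round its stopping time up to a fine grid. Since $X_t$ is sufficient for $\mu$, backward induction gives an optimal grid test whose action depends only on the current $X_t$. Approximating its Borel regions by finite unions of intervals changes the integrated risk arbitrarily little. ∎

### B.3 Part 1

Passing to a subsequence, assume that $K$ is constant or tends to infinity. By Lemma 1, Shortlist costs at most $aK+o(Kr)$. For fixed parameters, Duel makes $O(n_*)$ pulls, so its contribution on $\mathcal G^c$ is $o(n_*/r)+o(Kr)=o(Kr)$.

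Put $\nu_2=\sqrt{n_*}\,d_2$. By (2), the pair $(w,\nu_2)$ has density at most $Ce^{-w/2}/r$. On $\mathcal G$ we have $\nu\ge\nu_2$, so (4) shows that step 1 contributes $O(t_0^{1/3}Kr)+4$.

The conditional expected cost of step 2 is at most

$$n_*\,p_{t_0}(\nu)\big(C_{\epsilon,M}+\nu(2\sqrt w+\nu)\big)\le C'n_*(1+\sqrt w)\,e^{-t_0\nu_2^2/32}, \tag{5}$$

where $C'$ depends on the parameters. If the opponent is not the second-best arm, then $\nu_2>\sqrt{n_*/\bar n}=R^{1/10}$, and this case contributes $o(Kr)$.

It remains to treat step 2 between the two best arms. After division by $Kr=n_*/r$, the bounds (2) and (5) provide an integrable majorant. We may therefore take upper limits at fixed $(w,\nu_2)$.

Put $u=w/K$ and define $\mu$ by $u_{(2)}-u_{(1)}=2\mu hv$. Since

$$hv=\frac{(cw(1-u)^2/2)^{1/3}}{Kr},$$

$\mu$ converges to a multiple of $\nu_2$. On $D_\epsilon$, this multiple is bounded above and below by positive constants depending on $\epsilon$. Also $h\to0$ and $n_*u\to\infty$. Hence both $\hat u_1/u$ and $(1-\hat u_1)/(1-u)$ tend to one in probability.

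Suppose $u$ is interior to $D_\epsilon$. By the Lindeberg central limit theorem, the values supplied to $\mathcal T_M$ converge jointly to those of a Brownian motion with drift $\pm\mu$. Each pull costs $c(1-u)+o(1)$ and represents time $h^2v$. By (1) and the random labeling, running the test costs

$$(1+o(1))\,Thv\,\big(\rho(\mu)+\rho(-\mu)\big).$$

We now integrate over three regions.

- The region $u\in D_\epsilon$, $\mu\le M$ contributes at most
$$(1+o(1))\binom K2\int_{D_\epsilon}4Th^2v^2(1-u)^{K-2}du\int_{-M}^M\rho\le(1+O(1/M)+o(1))\Psi.$$
- On $u\in D_\epsilon$, $\mu>M$, we have $\rho(\pm\mu)\le M^2+\mu$. The test is reached with probability at most $p_{t_0}(\nu_2)$, which has a Gaussian tail. The limiting contribution, divided by $Kr$, tends to zero as $M\to\infty$.
- For $u\notin D_\epsilon$, the test is skipped with probability tending to one. The limiting conditional cost, divided by $n_*$, is at most $2\nu_2\sqrt w\,p_{t_0}(\nu_2)$. The contribution, divided by $Kr$, tends to zero as $\epsilon\to0$, uniformly in $M$.

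Choose $t_0$ small, then $\epsilon$ small, then $M$ large. Since $\Psi=\Theta(Kr)$, part 1 follows. ∎

### B.4 Part 2

First suppose $x_0<\infty$, and take $x'=x_0$. The batch minima, divided by $\sigma$, converge in law to independent exponential variables of rate $x_0/q$, and they are uniformly integrable.

By (3), each winner's rate is within $o(\sigma)$ of its batch minimum in $L^1$. So is its estimate, because the mean estimation error is $O(\sigma^{1/2}T^{-1/4})=o(\sigma)$. Each batch examined costs at most $(x_0/q+o(1))\sqrt{aT}$ in expectation.

Represent the limit by a unit-rate Poisson process on $[0,x_0]\times[0,\infty)$, with the batches as vertical strips. Put $z=\sqrt2$. Consider scanning from left to right until the first point of height at most $z$, and taking the lowest point seen. The batched rule scans at most $x_0/q$ further and takes a point that is no higher.

The continuous scan has expected length $(1-e^{-zx_0})/z$. The chosen height has mean $z/2$ if the scan succeeds, and $z+1/x_0$ otherwise. The lowest height overall has mean $1/x_0$. Since $T\sigma=\sqrt{aT}$,

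$$\limsup\frac{\mathbb E\mathcal C}{\sqrt{aT}}\le\frac{x_0}q+(1-e^{-zx_0})\Big(\frac1z+\frac z2\Big)+e^{-zx_0}\Big(z+\frac1{x_0}\Big)-\frac1{x_0}=\frac{x_0}q+f_2(x_0).$$

If $x_0=\infty$, the same argument gives $x'/q+f_2(x')+1/x'$. Take $x'$ large and then $q$ large. ∎

## C Proof of Theorem 3

Take a policy within $1$ of optimal. Theorem 2 gives $\mathbb E\mathcal C=O(\sqrt{T\ln T})$. With $\bar\Delta=\min\{\Delta_J,c\theta^*/\ln T\}$, we have

$$\mathcal C\ge c\theta^*N+(T-N)\bar\Delta\ge(1-1/\ln T)\,c\theta^*N+T\bar\Delta. \tag{6}$$

### C.1 The cost of screening

In this subsection, assume $K\ge\sqrt T/\ln^2T$. Then $\theta^*\ge1-1/\ln T$ outside an event of probability $o(1/T)$. So $\mathbb EN=O(\sqrt{T\ln T})$ and, for $z=O(\sigma)$,

$$\mathbb E\mathcal C\ge(c-o(1))\mathbb EN+T\mathbb E\bar\Delta-o(1),\qquad T\mathbb E\bar\Delta\ge T\mathbb E\min\{\Delta_J,z\}-o(1). \tag{7}$$

Let $m=\lfloor\sqrt T/\ln^{12}T\rfloor$ and $H_m=\sum_{j\le m}1/j$, so that $cH_m\sim a$. For the analysis, append $m$ pulls of $J$ to the run. An arm *passes* when its first $m$ pulls have been made and have all succeeded. Let $Z$ be the number of arms that pass, and put $Q=(m+1)Z$. Let $N_s$ count the pulls that are among the first $m$ of their arm.

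**Lemma 3.**

*(a) On every run, $N_s\ge H_m(Q-\xi)$, where $\xi\ge0$ and $\mathbb E\xi=O(\sqrt T/\ln^5T)$.*

*(b) List the rates of the passing arms in order of passing, and extend the list by independent Beta$(1,m+1)$ variables. The resulting $U_1,U_2,\dots$ are i.i.d. Beta$(1,m+1)$, and $U_j$ is independent of $\{Z\ge j\}$.*

*(c) For $z=O(\sigma)$, we have $\mathbb P(u_J\le z,\ J\text{ does not pass})=O(\ln^{-10}T)$.*

*Proof.* (a) Fix $0\le n\le m$. Let $j$ be the smaller of $n$ and the number of pulls of arm $i$ so far. Give the arm weight $W_i^n=j+1$ if its first $j$ pulls succeeded, and weight zero otherwise.

After $j$ successes, the next pull succeeds with probability $(j+1)/(j+2)$. So each weight is a martingale in time that starts at $1$ and stays in $[0,n+1]$. Given that the arm is ever pulled, its final weight has mean one and variance at most $n$.

Different arms never move together, so these martingales are orthogonal. The final value of $Y_n=\sum_i(W_i^n-1)$ therefore satisfies $\mathbb EY_n^2\le m\,\mathbb E[N+m]$.

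For $n<m$, let $A_n$ count the arms that begin with $n$ successes and are pulled again. Arms with at most $n$ pulls have $W_i^n=W_i^m$. Over the other arms, the $W_i^n$ sum to $(n+1)A_n$ and the $W_i^m$ sum to at least $Q$. Hence $(n+1)A_n\ge Q-|Y_n-Y_m|$, and

$$N_s\ge\sum_{n=0}^{m-1}A_n\ge H_m(Q-\xi),\qquad \xi=\frac1{H_m}\sum_{n=0}^{m-1}\frac{|Y_n-Y_m|}{n+1}.$$

Finally, $\mathbb E\xi\le2\sqrt{m\,\mathbb E[N+m]}=O(\sqrt T/\ln^5T)$.

(b) Given any history, the rates are independent. At the moment an arm passes, its rate is Beta$(1,m+1)$, independently of the history and of all other rates.

(c) Whether an arm is ever pulled is independent of its own rate and outcomes. It has rate at most $z$ and a failure among its first $m$ outcomes with probability at most $mz^2/2$. Multiply by $\mathbb E[N+m]$. ∎

We now use the accounting argument of [19] for Weitzman's search problem. Fix $\lambda\in(0,1]$ and put $z=\sigma\sqrt{2/\lambda}$. The density of $U_j$ is at most $m+1$, so Lemma 3(b,c) gives

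$$\mathbb E(z-u_J)^+\le\tfrac12z^2\,\mathbb EQ+O(z\ln^{-10}T).$$

We also have

$$(z-u_{(1)})^+\le(z-u_J)^++\min\{\Delta_J,z\},\qquad \mathbb E(z-u_{(1)})^+\ge z-\frac{1-e^{-Kz}}K.$$

Combine these and multiply by $\lambda T$, noting that $\lambda Tz^2/2=a$. Lemma 3(a) and (7) then yield

$$c\,\mathbb EN_s+\lambda T\mathbb E\bar\Delta\ge(1-o(1))\sqrt{\lambda aT}\,f_2(x/\sqrt\lambda). \tag{8}$$

The additive errors are $O(\sqrt T/\ln^4T)$. They are absorbed because the right side is $\Omega(\sqrt T/\ln T)$.

Since $N\ge N_s-m$, inequalities (7) and (8) with $\lambda=1$ prove part 2.

### C.2 The cost of near ties

Let $N_d$ count the pulls of the two best arms up to time $N$.

**Lemma 4.** *If $R\to\infty$, every policy satisfies $\mathbb E[c\theta^*N_d+T\bar\Delta]\ge(1-o(1))\Psi$.*

*Proof.* Fix $\epsilon$ and $M$. Consider the instances with

$$u_1=u+\mu hv,\qquad u_2=u-\mu hv,\qquad u\in D_\epsilon,\qquad|\mu|\le M,$$

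in which all other rates exceed $u+Mhv$. The corresponding sets for the $\binom K2$ pairs are disjoint. Uniformly on $D_\epsilon$ we have $h\to0$, so the prior measure of $(u,\mu)$ on this set is

$$(1-o(1))\,2hv\,(1-u)^{K-2}\,d\mu\,du.$$

Condition on $u$ and the other rates. The gap $2|\mu|hv=O(T^{-1/3})$ is below the truncation level in $\bar\Delta$, and $\theta^*\ge1-u$. By (1), the conditional expectation of $c\theta^*N_d+T\bar\Delta$ at $\mu$ is at least $2Thv\,\tilde\rho(\mu)$, where

$$\tilde\rho(\mu)=h^2v\,\mathbb E_\mu N_d+|\mu|\,\mathbb P_\mu(J\text{ is not best}).$$

We turn the policy into a sign test by Skorokhod embedding. The tester simulates the other arms itself. To answer a pull of arm 1, it watches the increment of $X$ until it leaves $(-hu,h(1-u))$, and reports a failure if it leaves at the top. For arm 2 it uses $-X$.

Under drift $\mu$, the probability of leaving at the top is

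$$\phi(u)=\frac{1-e^{-2\mu hu}}{1-e^{-2\mu h}}=u+\mu hv\,(1+O(h)).$$

To check the expansion, hold $h$ fixed and note that $\phi(0)=0$, $\phi(1)=1$ and $\phi''=-2\mu h(1+O(h))$. By Wald's identity, the mean exit time is $h^2v(1+O(h))$. The divergence between a true and a simulated pull is $O(h^4v)$.

Fix $L$. Stop with an arbitrary guess if the policy requests more than $\lceil L/(h^2v)\rceil$ pulls of the pair. Otherwise guess "positive" exactly when $J=2$. By Result 2, the true and simulated truncated runs are within total variation $O(h\sqrt L)=o(1)$. By Markov's inequality, the true run is truncated with probability at most $h^2v\,\mathbb E_\mu N_d/L$. Consequently

$$\chi_M\le(1+M/L+o(1))\int_{-M}^M\tilde\rho(\mu)\,d\mu+o(1),$$

uniformly in the conditioning. Since $L$ is arbitrary, $\int\tilde\rho\ge\chi_M-o(1)$. Summing over pairs gives the lower bound

$$(\chi_M-o(1))\binom K2\int_{D_\epsilon}4Th^2v^2(1-u)^{K-2}\,du.$$

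The integrand is proportional to the Beta$(5/3,K+1/3)$ density, which gives $D_\epsilon$ mass $1-O(\epsilon)$ uniformly in $K$. Let $M\to\infty$ and $\epsilon\to0$, and use (1). ∎

### C.3 Part 1

If $K<\sqrt T/\ln^2T$, then $aK=o(\Psi)$, and (6) with Lemma 4 suffices.

Otherwise $N\ge N_s+N_d-3m$, because at most $2m$ pulls are counted twice and $m$ were appended. As $x\to0$, the right side of (8) is $(1-o(1))aK$ for every fixed $\lambda$. Adding (8) to $1-\lambda$ times Lemma 4, and using (7), gives

$$\mathbb E\mathcal C\ge(1-o(1))\big(aK+(1-\lambda)\Psi\big).$$

Let $\lambda\to0$. ∎

## D Proof of Theorem 1

Take a Regime 1 policy within $1$ of optimal. By conditioning on its initial randomization, we may assume that $N$ is deterministic.

**Part 2.** Section C.1 applies. Along a subsequence, $cN/\sqrt{aT}\to b<\infty$. For every $b'>b$, Lemma 3(a) gives $Q\le b'/\sigma$ with probability tending to one. Lemma 3(b,c) then gives, for fixed $y>0$,

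$$\mathbb P(u_J>y\sigma)\ge(1-y\sigma)^{b'/\sigma}-o(1).$$

Also $\mathbb P(u_{(1)}>y\sigma)\to e^{-x_0y}$, and

$$\mathbb E\min\{\Delta_J,z\}\ge\int_0^z\big[\mathbb P(u_J>y)-\mathbb P(u_{(1)}>y)\big]dy,$$

where the integrand is nonnegative. Apply (7) and Fatou's lemma with $z/\sigma$ fixed. Then let $z/\sigma\to\infty$ and $b'\downarrow b$. We obtain

$$\liminf\frac{\mathbb E\mathcal C}{\sqrt{aT}}\ge b+\Big(\frac1b-\frac1{x_0}\Big)^+\ge f_1(x_0).$$

**Part 1.** Along a subsequence, $aK/\sqrt T$ converges in $[0,\infty]$. If the limit is infinite, use $V_1\ge V_2$ and Theorem 3. Otherwise Theorem 2 gives $N=O(\sqrt T)$ and $\mathbb E\Delta_J=O(T^{-1/2})$.

The first term of $\mathcal C$ has mean $cNK/(K+1)$. This proves the bound if $N\ge aK/c+\sqrt T$, so assume the opposite. We claim that

$$N\ge aK/c-o(\sqrt T),\qquad \mathbb P\Big(N_d>2\sqrt T,\ u_{(1)}\ge\frac1{8K}\Big)=o(R^{-1/4}). \tag{9}$$

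This is immediate if $aK=o(\sqrt T)$. Otherwise $K=\Theta(\sqrt T/\ln T)$ and $R=\Theta(\ln^2T)$, so C.1 applies.

Fix a small $\eta>0$. After defining $Q$, extend the run further until every arm has at least $m$ pulls. The total number of passing arms is Binomial$(K,1/(m+1))$. It exceeds $(1-\eta)K/(m+1)$ outside an event of probability $o(1/T)$.

If this holds and $Q\le(1-2\eta)K$, at least $\eta K/(m+1)$ new arms pass, and none of them is $J$. Given the extended history and $u_J$, their rates are independent Beta$(1,m+1)$. So one has rate at most $1/(16K)$ with probability at least $1-e^{-\eta/16}$. When $u_J\ge1/(8K)$, this forces $\Delta_J\ge1/(16K)$. Therefore

$$\mathbb P\Big(Q\le(1-2\eta)K,\ u_J\ge\frac1{8K}\Big)=O(K\mathbb E\Delta_J)+o(1/T)=O(R^{-1/2}).$$

Moreover, $\mathbb P(\xi>\eta K)=O(\ln^{-4}T)$. By Lemma 3(a), $N_s\ge(1-3\eta)KH_m$ on $\{u_{(1)}\ge1/(8K)\}$, apart from an event of probability $o(R^{-1/4})$.

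The event $\{u_{(1)}\ge1/(8K)\}$ has probability at least $7/8$, and $N\ge N_s+N_d-3m$. Since $N$ is deterministic and $\eta$ is arbitrary, both parts of (9) follow.

Finally, put $\delta_0=R^{-1/4}/K$. Consider the instances in which some pair has rates $u\pm\delta$, with

$$u\in\Big[\frac1{4K},\frac1{2K}\Big],\qquad\delta\in[\delta_0,2\delta_0],$$

and all other rates exceed $1/K$. They have prior probability $\Theta(R^{-1/4})$ and satisfy $u_{(1)}\ge1/(8K)$. Swapping the pair has divergence $O(K\delta_0^2)=O(T^{-1/2})$ per pull.

Apply Result 2 to the run truncated at $2\sqrt T$ pulls of the pair. Averaged over the swap, the probability that $J$ is wrong or $N_d>2\sqrt T$ is at least a positive absolute constant. By (9), the second alternative has negligible prior weight. Hence

$$(T-N)\,\mathbb E\Delta_J=\Omega(T\delta_0R^{-1/4})=\Omega(\sqrt T),$$

with an absolute implied constant. Adding $cNK/(K+1)\ge aK-o(\sqrt T)$ completes the proof. ∎
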